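\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ind}{\mathbf{1}}

\title{Exact criteria for the validity of the variance formula for linear statistics in the Riesz gas on a ring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ particles at unit density on a ring, at fixed inverse temperature $\beta$, with the periodic Riesz repulsion of exponent $-1\le k<1$, $k\ne0$. The case $k=-1$ is the jellium model. For a periodic function $f$, macroscopic electrostatics predicts that $\sum_i f(x_i/N)$ is Gaussian with variance $N^k\sum_{m\ge1}a_m$, where $a_m=(2/\beta)(2\pi m)^{1-k}|\hat f(m)|^2$. For $0<k<1$ and every $\beta$ we prove this prediction whenever the series converges, with no other assumption on $f$. The main step is that, for these $k$, the structure factor satisfies $1/S_N(q)=\beta|q|^{k-1}+O(1)$ uniformly in $N$ and $q$. For $-1\le k<0$ we prove the prediction, at every $\beta$, when the series converges and $ma_m\to0$. At low temperature these two conditions are also necessary.
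\end{abstract}

\section{Introduction}

If $x_1,\dots,x_N$ are independent with a common law, the sum $\sum_i f(x_i)$ obeys the central limit theorem (CLT) as soon as $f(x_1)$ has a finite variance. The smoothness of $f$ plays no role. In a gas with long-range repulsion the fluctuations are much smaller, and their variance is given by a different formula, which involves a derivative of $f$ of possibly fractional order. That formula is derived by treating the gas as a continuous fluid, so it is far from clear to which $f$ it applies.

The standard family of such systems is the Riesz gas \cite{Lewin}. We place $N\ge2$ particles on the ring $\R/N\Z$, with joint density
\begin{equation}\label{model}
\frac1{Z_N}\exp\Big(-\beta\sum_{i<j}g_N(x_i-x_j)\Big),\qquad
g_N(x)=\frac1N\sum_{q\in\cQ_N}|q|^{k-1}e^{iqx},
\end{equation}
where $\cQ_N=(2\pi/N)\Z\setminus\{0\}$ and $\beta>0$ is fixed. The potential $g_N$ is the periodic version, with a neutralising background, of
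\[
g(x)=\frac{|x|^{-k}}{2\,\Gamma(1-k)\sin(\pi k/2)} .
\]
For $k=-1$ this is the jellium model, and the limit $k\to0$ is Dyson's log-gas. Throughout the paper $-1\le k<1$ and $k\neq0$.

Let $f\in L^2(\R/\Z)$ be real, with Fourier coefficients $\hat f(m)$, and consider the linear statistic $\cL_N(f)=\sum_i f(x_i/N)$. Its mean is $N\hat f(0)$. The continuous-fluid approximation predicts Gaussian fluctuations with
\begin{equation}\label{formula}
\Var\cL_N(f)\approx N^k\sigma^2(f),\qquad \sigma^2(f)=\sum_{m\ge1}a_m,\qquad a_m=\frac2\beta(2\pi m)^{1-k}|\hat f(m)|^2 .
\end{equation}
For $k=-1$ one has $\sigma^2(f)=\beta^{-1}\int_0^1f'^2$. This is the ring version of the formula that Flack, Majumdar and Schehr \cite{FMS} obtained in a harmonic trap (in their notation $\beta=16\alpha^2$). They asked what happens for other $k$, and they expected their formula to hold widely once the integral converges. The earlier results closest to these questions are the following.
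\begin{itemize}
\item Formulas for other $k$ on an interval or in a trap were derived, without proof, in \cite{Beenakker,LDS,Forrester}.
\item For the log-gas, Johansson \cite{Johansson} conjectured that finiteness of the limiting variance is the only condition needed. This is true for random unitary matrices \cite{DE}, and false on the ring at Dyson index $4$, because of wavelengths close to the particle spacing \cite{JM,Lambert}. Zhang \cite{Zhang} comes within an arbitrarily small Sobolev exponent of it in the bulk of the Gaussian ensembles of index at most $2$.
\item For $0<k<1$, Boursier \cite{Boursier} proved \eqref{formula} on the ring for functions that are smooth apart from finitely many power singularities. Peilen and Serfaty \cite{PS} treat confined gases, for smooth mesoscopic test functions and small $k$.
\item For $k<0$ the particles stay at bounded distance from a lattice. See Kunz \cite{Kunz} for the jellium and Pei \cite{Pei} for Riesz gases on the ring.
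\end{itemize}

Our aim is to find for which $f$ the formula holds. We say that \eqref{formula} is \emph{valid for $f$} if $\sigma^2(f)<\infty$, if $N^{-k}\Var\cL_N(f)\to\sigma^2(f)$, and if $N^{-k/2}(\cL_N(f)-N\hat f(0))$ converges in law to $\mathcal N(0,\sigma^2(f))$.

\begin{theorem}\label{thm:main}
Let $f\in L^2(\R/\Z)$ be real and let $\beta>0$. If $\sigma^2(f)=\infty$, then $N^{-k}\Var\cL_N(f)\to\infty$. Suppose now that $\sigma^2(f)<\infty$.
\begin{itemize}
\item[(a)] If $0<k<1$, then \eqref{formula} is valid for $f$.
\item[(b)] If $-1\le k<0$, then \eqref{formula} is valid for $f$ provided that $ma_m\to0$. There is $\beta_0(k)<\infty$ such that, for $\beta\ge\beta_0(k)$, the condition $ma_m\to0$ is necessary even for $N^{-k}\Var\cL_N(f)\to\sigma^2(f)$.
\end{itemize}
\end{theorem}

Thus the analogue of Johansson's conjecture holds at every temperature for $0<k<1$. For $-1\le k<0$ and large $\beta$ it fails by half a derivative: the formula makes sense on the Sobolev space $H^{(1-k)/2}$, but it is valid on all of $H^s$ only when $s\ge1-k/2$. For example, in the cold jellium it fails for the $C^1$ function $\sum_l 2^{-\gamma l}\cos(2\pi2^l\theta)$ when $1<\gamma\le3/2$.

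Part (a) comes from a more precise result on the structure factor
\[
S_N(q)=\frac1N\,\E|\rho_q|^2,\qquad \rho_q=\sum_{j=1}^Ne^{iqx_j},\qquad q\in\cQ_N .
\]

\begin{theorem}\label{thm:S}
Let $0<k<1$ and $\beta>0$.
\begin{itemize}
\item[(a)] There is $C=C(k,\beta)$ such that, for all $N\ge2$ and all $q\in\cQ_N$,
\begin{equation}\label{rpa}
\Big|\frac1{S_N(q)}-\beta|q|^{k-1}\Big|\le C\qquad\text{and}\qquad S_N(q)\le C .
\end{equation}
\item[(b)] Let $\varphi_N\in L^2(\R/N\Z)$ be real and non-constant. Suppose that, for each $Q>0$, the modes $|q|>Q$ carry a vanishing fraction of the variance of $\sum_j\varphi_N(x_j)$. Then this sum, centred and divided by its standard deviation, converges in law to $\mathcal N(0,1)$.
\end{itemize}
\end{theorem}

The Debye--H\"uckel approximation $1/S=1+\beta|q|^{k-1}$ is therefore correct up to a bounded error, however strong the coupling. Previously the behaviour $|q|^{1-k}$ was known only after integration over $q$, and its pointwise form was left open by Lachi\`eze-Rey \cite[Section 4.4]{LR}. The bound $S_N\le C$ also excludes, for $0<k<1$, the divergence at $q=2\pi$ that the cold log-gas displays. Lelotte \cite[Remark 1]{Lelotte} had asked whether such a quasi-solid regime survives for $k>0$.

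On a ring the crystal can rotate freely, whereas a trap holds it in place. To see what this changes, we also condition on the centre of mass $z=N^{-1}\sum_ix_i$, which is defined modulo $1$.

\begin{theorem}\label{thm:pin}
Let $-1\le k<0$. For every $\beta>0$ and every real $f\in H^1$,
\[
N^{-k}\,\E\Var(\cL_N(f)\mid z)\to\sigma^2(f).
\]
If $-1<k<0$ and $\beta\ge\beta_0(k)$, then for every $s<1$ there is $f\in H^s$ with $\sigma^2(f)<\infty$ for which the left side is unbounded.
\end{theorem}

Among these pinned crystals at low temperature, the jellium is thus the only one for which convergence of $\sigma^2(f)$ is enough.

Let us remark on the method. Convexity of the energy in the ordered positions goes back to Brascamp and Lieb \cite{BL} and was applied to Riesz gases in \cite{Boursier}. We also use a hierarchical lower bound on the interaction, as in Dyson \cite{Dyson}, slow deformations, as in Mermin \cite{Mermin}, and the loop equation route to the CLT \cite{Johansson,LLW}. Two steps are new. The first is a form of the loop equation whose remainder is a sum of two-particle terms of second order in the displacements. The second is a bound on that remainder at each single wave number (Proposition~\ref{prop}).

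The paper is organised as follows. Section~\ref{sec:id} expresses $S_N$ as a main term plus a remainder. Section~\ref{sec:rem} bounds the remainder for $0<k<1$. Section~\ref{sec:clt} proves that the fluctuations are Gaussian. Section~\ref{sec:valid} proves Theorems~\ref{thm:main} and~\ref{thm:pin}, and Section~\ref{sec:end} concludes.

\section{The computation of the variance via the structure factor}\label{sec:id}

By rotation invariance the variables $\rho_q$ are centred and orthogonal. Hence
\begin{equation}\label{varR}
N^{-k}\Var\cL_N(f)=\sum_{m\ge1}a_mR_N(m),\qquad R_N(m)=\beta q^{k-1}S_N(q),\quad q=\frac{2\pi m}N .
\end{equation}
We need the limit of $R_N(m)$ at fixed $m$, and bounds that are uniform in $m$. Below, $\|\cdot\|_p$ is the $L^p$ norm for the law \eqref{model}. The notation $A\lesssim B$ means $A\le CB$, where $C$ may depend on $k$, $\beta$ and fixed exponents, but not on $N$, on $q$ or on any length.

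\subsection{Ordered particles: general set up}

Start from a uniformly chosen particle and label the periodic configuration increasingly, so that $x_j<x_{j+1}$ and $x_{j+N}=x_j+N$ for $j\in\Z$. Then $x_0$ is uniform modulo $N$ and independent of the gaps, and the law of the gaps is invariant under shifts of the labels. Put
\[
y_{j,n}=x_{j+n}-x_j,\qquad \Delta_{j,n}=y_{j,n}-n .
\]
The displacement $\Delta_{j,n}$ is centred, bounded by $N$ and $N$-periodic in both indices, and $\sum_{j=1}^N\Delta_{j,n}=0$. Up to a constant, the energy is
\begin{equation}\label{H}
H=\sum_{j=1}^N\sum_{n\ge1}W_n(\Delta_{j,n}),\qquad
W_n(\Delta)=\begin{cases}g(n+\Delta)-g(n)-g'(n)\Delta,&k>-1,\\[1mm] \Delta^2\,\ind_{n\le N}/(4N),&k=-1.\end{cases}
\end{equation}
Indeed, on $(0,N)$ one has $g_N''(y)=\sum_{l\in\Z}g''(y+lN)$ for $k>-1$, and $g_N''=1/N$ for $k=-1$. So the terms of \eqref{H} that belong to one pair of particles add up to $g_N(n+\Delta)-g_N(n)-g_N'(n)\Delta$, and the linear terms cancel in the sum over $j$.

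We write $c_n=W_n''(0)$. For $k>-1$ it is a positive multiple of $n^{-2-k}$, and in all cases $\sum_nc_n\lesssim1$. Define
\[
\lambda(q)=\sum_{n\ge1}c_n(2-2\cos qn),\qquad \Lambda(q)=\beta\lambda(q)+q^2 .
\]
For $q\in\cQ_N$ with $|q|\le\pi$,
\begin{equation}\label{lambda}
\lambda(q)=|q|^{1+k}+O(q^2+|q|^{2+k}),\qquad \Lambda(q)\asymp|q|^{1+k}.
\end{equation}
For $k=-1$ this holds because $\lambda=1$. For $k>-1$, compare the sum with the integral $\int_0^\infty h=|q|^{1+k}$ of $h(y)=g''(y)(2-2\cos qy)$, using $\int_0^1h\lesssim q^2$ and $|h'(y)|\lesssim\min(q^2y,|q|)\,y^{-2-k}$.

\subsection{Bounds on the displacements}

The gaps have a density proportional to $e^{-\beta H}$ on a simplex. This density is log-concave, because the Hessian of $H$ is
\[
\cH(v)=\sum_{j=1}^N\sum_{n\ge1}W_n''(\Delta_{j,n})(v_{j+n}-v_j)^2
\]
for real $N$-periodic $v$. Every affine function $X$ of the gaps is then log-concave. Therefore $\|X\|_p\le C_p\E|X|$ \cite{Borell} and $\mathbb P(|X|< t\,\E|X|)\le Ct$ \cite{Latala}, with universal constants. In particular $\|y_{j,n}\|_p\le C_pn$. Since $g_N''\ge c_kN^{-2-k}$, we also have
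\begin{equation}\label{gap}
\cH(v)\ge c_kN^{-1-k}\sum_{j=1}^N(v_j-\bar v)^2,
\end{equation}
where $\bar v$ is the average of $v$ and, in these two bounds only, $c_k$ denotes a positive constant depending on $k$.

For a complex linear form $b(v)=\sum_jb_jv_j$ that vanishes on constants, let $\Gamma(b)=\sup_v|b(v)|^2/\cH(v)$. Note that $\Gamma^{1/2}$ is a seminorm. For a smooth function $F$ of the gaps, the Brascamp--Lieb inequality \cite{BL} is the first of the bounds
\begin{equation}\label{BL}
\Var F\le\frac C\beta\,\E\,\Gamma(dF),\qquad \|F-\E F\|_4^2\lesssim\|\Gamma(dF)\|_2 ,
\end{equation}
with $C=1$ for real $F$. The second bound, for $F\in L^4$, follows by applying the first to the squares of the real and imaginary parts of $F-\E F$ and using the Cauchy--Schwarz inequality.

We estimate $\Gamma$ as follows when $k>-1$. A \emph{block} is a set of at most $N$ consecutive labels. Split a block $I$ into two halves whose sizes differ by at most one, and continue down to single labels. Let $\mathcal T(I)$ be the set of proper sub-blocks obtained. It contains $O(|I|/\ell)$ blocks of size in $[\ell,2\ell)$. For $J\in\mathcal T(I)$ with parent $K$, set
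\[
b(J)=\sum_{j\in J}b_j,\qquad \omega_J=(d_K/|K|)^{1+k/2},\qquad d_K=x_{\max K}-x_{\min K}.
\]
If $b$ is supported in $I$, then
\begin{equation}\label{tree}
\Gamma(b)\le C(k)\sum_{J\in\mathcal T(I)}|J|^k\,\omega_J^2\,|b(J)|^2 .
\end{equation}
To see this, let $\bar v_J$ be the average of $v$ on $J$. The pairs that join the two halves $K',K''$ of $K$ contribute at least $g''(d_K)|K'||K''|(\bar v_{K'}-\bar v_{K''})^2$ to $\cH(v)$, and different $K$ use different pairs. Also $b(v)=\sum_Jb(J)(\bar v_J-\bar v_K)$, with $|\bar v_J-\bar v_K|\le|\bar v_{K'}-\bar v_{K''}|$. The Cauchy--Schwarz inequality gives \eqref{tree}.

Displacement bounds like (i) below are known \cite{Boursier,Pei}. We include the short proof.

\begin{lemma}\label{lem:disp}
Let $k_+=\max(k,0)$.
\begin{itemize}
\item[(i)] For all $p<\infty$, $\|\Delta_{j,n}\|_p\le C(k,p)\,\beta^{-1/2}n^{k_+/2}$.
\item[(ii)] $\E(n/y_{j,n})^a\lesssim1$ for $0<a<1$. If $k>0$, this holds for every $a>0$.
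\end{itemize}
\end{lemma}

\begin{proof}
(i) By log-concavity and periodicity we may take $p=2$ and $n<N$. For $k=-1$ use \eqref{gap} and \eqref{BL}. Otherwise apply \eqref{tree} to $b(v)=v_n-v_0$ and $I=\{0,\dots,n\}$. At most two blocks of each generation have $b(J)\ne0$, and $\E\omega_J^2\le C(k)$. Summing $|J|^k$ over these blocks gives $O(n^{k_+})$.

(ii) By convexity of $y\mapsto y^{-a}$ it is enough to treat one gap $y=y_{0,1}$. For $a<1$ use the small-ball bound above. Let now $k>0$. Then $e^{-\beta H}$ vanishes to infinite order on the boundary of the simplex, so integration by parts produces no boundary term.

Under the uniform law on the simplex, the event $\max_j|\Delta_{0,j}|\le1/4$ has probability at least $e^{-CN}$, and $H\le CN$ on it. Hence $\E e^{\beta H}\le e^{CN}$. As $H\ge0$, all moments of $H/N$ are bounded.

Consider the vector field that changes the gap $y_{i,1}$ at rate $y^{-p}(\delta_{i0}-y_{i,1}/N)$. It is tangent to the simplex, and its divergence is at least $-py^{-p-1}-y^{-p}$. Homogeneity of $g$ gives $-\sum_jy_{j,n}W_n'(\Delta_{j,n})=k\sum_jW_n(\Delta_{j,n})$. So the derivative of $H$ along this field is
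\[
y^{-p}\Big[\sum_{n\ge1}\sum_{j=1-n}^0W_n'(\Delta_{j,n})+\frac{kH}N\Big].
\]
The term $n=1$ in the bracket is $g'(y)-g'(1)$, and $W_n'(\Delta)\le c_n\Delta$ because $g'$ is concave. The mean divergence equals $\beta$ times the mean of this derivative. Therefore
\[
\E y^{-p-1-k}\lesssim\E y^{-p-1}+\E[y^{-p}X],\qquad X=1+\frac HN+\sum_{n\ge2}c_n\sum_{j=1-n}^0|\Delta_{j,n}| .
\]
All moments of $X$ are bounded, by (i) and $\sum n^{-1-k/2}<\infty$. The left side is finite for each $N$, so H\"older's inequality bounds it uniformly.
\end{proof}

By (i), the probability that $d_K>2|K|$ decays faster than any power of $|K|$. Splitting on this event in \eqref{tree} gives the form that we shall use:
\begin{equation}\label{tree2}
\|\Gamma(b)\|_2\lesssim\sum_{J\in\mathcal T(I)}|J|^k\Big(\|b(J)\|_4^2+|J|^{-2}\|b(J)\|_8^2\Big).
\end{equation}

\subsection{An identity for the structure factor}

For a smooth $N$-periodic function $\psi$, set $D_\psi=\sum_{j=1}^N\psi(x_j)\partial_j$ and $\Xi[\psi]=\beta D_\psi H-\sum_j\psi'(x_j)$. Changing variables by the flow of $\psi$ gives the loop equation
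\begin{equation}\label{loop}
\E\big[\Xi[\psi]F\big]=\E[D_\psi F].
\end{equation}
It holds for smooth $F$ and for $F=\Xi[\tilde\psi]$, and it extends to complex $\psi$ by linearity. Collisions cause no difficulty. For $k>0$ the density vanishes there to infinite order, and for $k<0$ the functions $D_\psi H$ and $D_\psi D_{\tilde\psi}H$ are bounded.

Write $\Xi_q=\Xi[e^{iqx}]$ and define
\[
\Phi_n(\Delta)=iq\big(e^{iq(n+\Delta)}-1\big)W_n'(\Delta)-c_n(e^{iqn}-1)(e^{iq\Delta}-1).
\]
Since $\sum_je^{iqx_j}e^{iq\Delta_{j,n}}=e^{-iqn}\rho_q$, we obtain from \eqref{H} the exact decomposition
\begin{equation}\label{dec}
iq\,\Xi_q=\Lambda(q)\rho_q+\beta T_q,\qquad T_q=\sum_{n\ge1}\sum_{j=1}^Ne^{iqx_j}\Phi_n(\Delta_{j,n}).
\end{equation}
The function $\Phi_n$ is of second order both in $q$ and in $\Delta$. To make this explicit, put $y=n+\Delta$ and $U_n(\Delta)=W_n'(\Delta)-c_n\Delta$. Then
\begin{equation}\label{Phi}
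\Phi_n(\Delta)=-q^2\Big[U_n(\Delta)\int_0^ye^{iqt}dt+c_n\int_0^\Delta\big((\Delta-t)e^{iqt}+te^{iq(n+t)}\big)dt\Big].
\end{equation}
With $\vartheta=\max(1,n/y)$ we have
\begin{equation}\label{U}
y|U_n|\lesssim c_n\Delta^2\vartheta^k,\qquad |U_n|+y|U_n'|\lesssim c_n|\Delta|\vartheta^{1+k}.
\end{equation}
For $k=-1$ this is trivial, as $U_n=0$. For $k>-1$ there are three ranges. If $n/2\le y\le2n$, use Taylor's formula. If $y>2n$, use $|U_n'|\le c_n$ and $y\le2\Delta$. If $y<n/2$, use $|U_n|+y|U_n'|\lesssim y^{-1-k}$ and $|\Delta|\asymp n$.

\begin{lemma}\label{lem:id}
Let $t_N(q)=\E|T_q|^2/(Nq^4)$. Uniformly in $N$ and $q\in\cQ_N$,
\begin{equation}\label{Xi}
\E[\Xi_q\bar\rho_q]=-iqN,\qquad \E|\Xi_q|^2=N\big(\Lambda(q)+O(q^2)\big),
\end{equation}
and
\begin{equation}\label{Sid}
S_N(q)=\frac{q^2}{\Lambda(q)}+\frac{q^4}{\Lambda(q)^2}\big(\beta^2t_N(q)+O(1)\big).
\end{equation}
\end{lemma}

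\begin{proof}
The first identity is \eqref{loop} with $F=\bar\rho_q$. Taking $F=\bar\Xi_q$ and using $\sum_j\partial_jH=0$ gives
\[
\frac1N\E|\Xi_q|^2=q^2+\beta\sum_n\E\,h_n(\Delta_{0,n}),\qquad h_n(\Delta)=W_n''(\Delta)\big(2-2\cos q(n+\Delta)\big).
\]
For $y\ge n/2$ we have $|h_n''|\lesssim q^2c_n$. For $y<n/2$ we have $|h_n|\lesssim q^2c_nn^2(1+\vartheta^k)$. Also $|h_n(0)|+n|h_n'(0)|\lesssim q^2c_nn^2$. In both ranges, therefore,
\[
|h_n(\Delta)-h_n(0)-h_n'(0)\Delta|\lesssim q^2c_n\Delta^2(1+\vartheta^k).
\]
Now $\E\Delta_{0,n}=0$, $\sum_nh_n(0)=\lambda(q)$ and $\sum_nc_nn^{k_+}\lesssim1$. Lemma~\ref{lem:disp} gives \eqref{Xi}. Finally, \eqref{dec} yields
\[
\beta^2\E|T_q|^2=q^2\E|\Xi_q|^2-2q^2N\Lambda+N\Lambda^2S_N ,
\]
which rearranges to \eqref{Sid}.
\end{proof}

\section{The remainder for $0<k<1$}\label{sec:rem}

In this section $0<k<1$, and we show that $t_N(q)$ is bounded. The Brascamp--Lieb inequality cannot be applied to the whole ring. Over distances beyond $|q|^{-2/k}$ the phase $q\Delta$ fluctuates by more than $2\pi$, and the gradient overestimates the effect of these fluctuations. We use convexity below that length. Above it, the same phase fluctuations make distant blocks almost orthogonal.

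\begin{proposition}\label{prop}
Let $q\in\cQ_N$ and $n\ge1$. Let $\Phi$ be smooth on $(-n,\infty)$, with derivatives that grow at most like powers of $1/(n+\Delta)$ near $-n$. If
\[
\|\Phi(\Delta_{0,n})\|_8+n^{k/2}\|\Phi'(\Delta_{0,n})\|_8\le1,
\]
then $\E\big|\sum_{j=1}^Ne^{iqx_j}\Phi(\Delta_{j,n})\big|^2\le C(k,\beta)\,Nn$.
\end{proposition}

For the proof, put $X_j=e^{iqx_j}\Phi(\Delta_{j,n})$ and $G_I=\sum_{j\in I}X_j$. By stationarity, $V(L)=\|G_I\|_4^2$ depends only on $L=|I|$. Clearly $V(L)\le L^2$. Let $L_0=\varepsilon|q|^{-2/k}$, where $\varepsilon\in(0,1)$ will be fixed shortly.

\subsection{A single block}

Assume $|q|\le1$, and let $I=\{1,\dots,L\}$ with $n<L\le\min(N,L_0)$. The constants in this subsection do not depend on $\varepsilon$. Let $z_I$ be the average of the $x_j$ over $I$. Then $F=e^{-iqz_I}G_I$ is a function of the gaps, and $|F|=|G_I|$.

\medskip\noindent{\bf Mean.} Shifting the labels by $j$ in the $j$-th term gives
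\[
\E F=\sum_{j=1}^L\mu_j,\qquad \mu_j=\E\big[e^{iq(x_0-z_{I-j})}\Phi(\Delta_{0,n})\big].
\]
Since $z_{I-j}-z_{I-j-1}=1+\Delta_{-j,L}/L$, Lemma~\ref{lem:disp} gives $|\mu_{j+1}-e^{iq}\mu_j|\lesssim|q|L^{k/2-1}$. Summing over $j$, we get $|1-e^{iq}|\,|\E F|\lesssim1+|q|L^{k/2}\le2$. Hence
\[
|\E F|\lesssim B(L):=\min(L,1/|q|).
\]
If $L=N$, then $\mu_{j+1}=e^{iq}\mu_j$ exactly, and $\E F=0$.

\medskip\noindent{\bf Fluctuation.} We have $dF=e^{-iqz_I}(b_1+b_2)$, where
\[
b_1(v)=iq\sum_{j\in I}\Big(X_j-\frac{G_I}L\Big)v_j,\qquad
b_2(v)=\sum_{j\in I}e^{iqx_j}\Phi'(\Delta_{j,n})(v_{j+n}-v_j).
\]
Modulo $N$, the form $b_2$ is supported in a block of size $\min(N,L+n)\le2L$. For any block $J$, the sum $b_2(J)$ has at most $2\min(|J|,n)$ nonzero terms, each of $L^8$ norm at most $n^{-k/2}$. With $\ell$ running over powers of two, \eqref{tree2} gives
\[
\|\Gamma(b_2)\|_2\lesssim Ln^{-k}\sum_\ell\ell^{k-1}\min(\ell,n)^2\lesssim Ln .
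\]
Next, $b_1(J)=iq(G_J-|J|G_I/L)$ and $\|b_1(J)\|_8\le2|q||J|$. Apply \eqref{tree2} again, using $\sum_J|J|^k\lesssim L$ and $\sum_J|J|^{k+2}\lesssim L^{k+2}$. Together with \eqref{BL}, this yields
\begin{equation}\label{rec}
V(L)\lesssim|\E F|^2+Ln+q^2L^kV(L)+q^2\sum_{J\in\mathcal T(I)}|J|^kV(|J|).
\end{equation}

\medskip\noindent{\bf Closing the recursion.} Let $M$ be the maximum of $V(L)/(B(L)^2+Ln)$ over $L\le\min(N,L_0)$. The last term of \eqref{rec} is at most a constant times
\[
Mq^2L\sum_{\ell\le L}\ell^{k-1}\big(B(\ell)^2+\ell n\big)\lesssim ML\big(|q|^{1-k}+\varepsilon^kn\big),
\]
because $q^2L^k\le\varepsilon^k$. For $L\le n$ we have $V(L)\le Ln$ trivially. Hence $M\le C+CM(|q|^{1-k}+\varepsilon^k)$. Fix $\varepsilon$ and $q_0$ small enough that $M\le2C$ for $|q|\le q_0$. When $N\le L_0$, use \eqref{rec} once more with $\E F=0$. We conclude that, for $|q|\le q_0$,
\begin{equation}\label{block}
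V(L)\lesssim q^{-2}+Ln\ \text{ if }L\le\min(N,L_0),\qquad V(N)\lesssim Nn\ \text{ if }N\le L_0 .
\end{equation}

\subsection{Distant blocks}

Let $q\in\cQ_N$ be arbitrary and put $L_1=\max(n,L_0)$. If $N\le L_1$, take all labels as one block. Otherwise divide them into blocks whose sizes are at most $L_1$ and comparable to $L_1$. Each block satisfies
\begin{equation}\label{each}
\|G_I\|_4^2\lesssim|I|\,n .
\end{equation}
If $|q|\le q_0$ and $L_1=L_0$, this follows from \eqref{block}, since $q^{-2}\lesssim L_0$. In the other cases $|I|\lesssim n$, and the trivial bound suffices.

Suppose that two blocks $I,I'$ are at cyclic distance $r\ge4L_1$. Choose a deterministic $N$-periodic sequence $0\le v\le1$ that equals $1$ on $I\cup(I+n)$ and $0$ on $I'\cup(I'+n)$, has slope $O(1/r)$, and is supported on $O(r)$ labels per period. Let $D=\sum_jv_j\partial_j$. For $a\ge2$,
\[
D^aH=\sum_{j=1}^N\sum_{l\ge1}g^{(a)}(y_{j,l})(v_{j+l}-v_j)^a .
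\]
By Lemma~\ref{lem:disp}(ii), for every $p$,
\[
\|D^aH\|_p\lesssim\sum_{l\ge1}l^{-a-k}\,r\min(1,l/r)^a\lesssim r^{2-a-k}\le r^{-ak/2}.
\]
The final bound also holds for $a=1$. Indeed, for integer $p$, integration by parts gives $\beta\,\E(DH)^{2p}=(2p-1)\E[(DH)^{2p-2}D^2H]$, and so $\|DH\|_{2p}^2\lesssim\|D^2H\|_p$.

The function $e^{\beta H}D^\nu e^{-\beta H}$ is a sum of products of the $D^aH$ of total order $\nu$. Its $L^2$ norm is therefore $O(r^{-k\nu/2})$. By the choice of $v$, we have $D(G_I\bar G_{I'})=iq\,G_I\bar G_{I'}$. Integrating by parts $\nu$ times, and using $q^2L_1^k\ge\varepsilon^k$, we find
\[
|\E\,G_I\bar G_{I'}|\lesssim(q^2r^k)^{-\nu/2}\|G_I\|_4\|G_{I'}\|_4\lesssim(L_1/r)^{k\nu/2}L_1n .
\]
Choose $\nu>2/k$. The sum over $I'$ is then $O(L_1n)$, where \eqref{each} handles the boundedly many blocks with $r<4L_1$. Summing over the $O(N/L_1)$ blocks $I$ proves Proposition~\ref{prop}. \qed

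\subsection{Extraction of the structure factor}

We now prove Theorem~\ref{thm:S}(a). By \eqref{Phi} and \eqref{U},
\[
|\Phi_n|\lesssim q^2c_n\Delta^2\vartheta^k,\qquad |\Phi_n'|\lesssim q^2c_n|\Delta|\vartheta^{1+k}.
\]
Lemma~\ref{lem:disp} then gives $\|\Phi_n\|_8+n^{k/2}\|\Phi_n'\|_8\lesssim q^2n^{-2}$. By Proposition~\ref{prop},
\begin{equation}\label{tbound}
\|T_q\|_2\lesssim q^2\sqrt N\sum_{n\ge1}n^{-3/2},\qquad\text{so that}\qquad t_N(q)\lesssim1 .
\end{equation}
For $|q|$ below a small constant, \eqref{Sid} and \eqref{lambda} yield
\[
\frac1{S_N(q)}=\frac{\Lambda(q)}{q^2}+O(1)=\beta|q|^{k-1}+O(1).
\]
For the remaining $q$, the Cauchy--Schwarz inequality applied to \eqref{Xi} gives $0<1/S_N(q)\le\Lambda(q)/q^2+O(1)\lesssim1$. Finally, Proposition~\ref{prop} with $\Phi=1$ and $n=1$ gives $S_N(q)\lesssim1$ for all $q$. \qed

\medskip
The same bounds hold in the thermodynamic limit. By Lemma~\ref{lem:disp}(i), the number of particles in a fixed interval has bounded moments. So variances of smooth compactly supported statistics converge along any subsequence on which the point process converges. Regard $S_N$ as a step function and take a weak-$*$ limit. This shows that every limit process has an absolutely continuous spectral measure, whose density satisfies \eqref{rpa} almost everywhere.

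\section{Gaussian fluctuations}\label{sec:clt}

We begin with an estimate that holds for all our exponents $k$. Let $\varphi=\sum_{0<|q|\le1}\varphi_qe^{iqx}$ be real, and put
\[
F[\varphi]=\sum_j\varphi(x_j),\qquad s^2[\varphi]=N\sum_q|\varphi_q|^2\frac{q^2}{\Lambda(q)} .
\]
Split $\varphi=\varphi^+ +\varphi^-$ into real parts with disjoint spectra. Let $\psi=\sum_q iq\varphi^+_q\Lambda(q)^{-1}e^{iqx}$, which is real. The $T_q$ are orthogonal by rotation invariance, so \eqref{dec} and \eqref{lambda} give
\begin{equation}\label{e1}
\epsilon_1^2:=\big\|\Xi[\psi]-F[\varphi^+]\big\|_2^2\lesssim s^2[\varphi^+]\max_{q:\,\varphi^+_q\ne0}|q|^{1-k}t_N(q).
\end{equation}
For $0\le r\le1$ let $F_r=F[r\varphi^++\varphi^-]$. Then $D_\psi F_r$ is the linear statistic of $\psi\,(r\varphi^++\varphi^-)'$, and its mean is $r\,s^2[\varphi^+]$. Let $\epsilon_2^2$ be the maximum over $r$ of its variance. By \eqref{loop}, the function $u(r)=\E e^{itF_r}$ satisfies
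\[
\big|u'(r)+t^2r\,s^2[\varphi^+]\,u(r)\big|\le|t|\epsilon_1+t^2\epsilon_2 .
\]
Integrating over $r$, we obtain
\begin{equation}\label{step}
\Big|\E e^{itF[\varphi]}-e^{-t^2s^2[\varphi^+]/2}\,\E e^{itF[\varphi^-]}\Big|\le|t|\epsilon_1+t^2\epsilon_2 .
\end{equation}

\medskip\noindent{\bf Proof of Theorem~\ref{thm:S}(b).} Let $0<k<1$. Suppose first that $s^2[\varphi]\le2$ and that $\varphi$ has its spectrum in $|q|\le Q\le1/2$. Let $\varphi^+$ be its part in $Q^2<|q|\le Q$. By \eqref{tbound} and \eqref{e1}, $\epsilon_1^2\lesssim Q^{1-k}$. Moreover,
\[
\int_0^N\varphi'^2\lesssim Q^{1+k},\qquad
\sup|\psi|^2\le\frac{s^2[\varphi]}N\sum_{Q^2<|q|\le Q}\frac1{\Lambda(q)}\lesssim Q^{-2k}.
\]
The function $\psi\,(r\varphi^++\varphi^-)'$ has its spectrum in $|q|\le2Q$, where $S_N\lesssim Q^{1-k}$. Hence $\epsilon_2^2\lesssim Q^{2-2k}$.

We now repeat \eqref{step} for $\varphi^-$, with $Q$ replaced by $Q^2$, and continue until no mode is left. The errors are summable, and
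\[
\big|\E e^{itF[\varphi]}-e^{-t^2s^2[\varphi]/2}\big|\lesssim(|t|+t^2)\,Q^{(1-k)/2}.
\]
For the general statement, normalise $\varphi_N$ so that its statistic has mean $0$ and variance $1$. Choose $Q_N\to0$ so slowly that the modes $|q|>Q_N$ carry variance $o(1)$, and discard them. By \eqref{Sid} and \eqref{tbound}, what remains has $s^2\to1$. The last display completes the proof. \qed

\section{Validity of the formula for the variance}\label{sec:valid}

In both cases below we show that $R_N(m)\to1$ for each fixed $m$. By \eqref{varR} and Fatou's lemma, this proves the first assertion of Theorem~\ref{thm:main}.

\subsection{The case $0<k<1$}

By \eqref{rpa}, $R_N(m)$ is uniformly bounded and tends to $1$ for fixed $m$. If $\sum a_m<\infty$, dominated convergence in \eqref{varR} gives $N^{-k}\Var\cL_N(f)\to\sigma^2(f)$. The modes $|q|>Q$ contribute at most $C\sum_{m>QN/2\pi}a_m$, which tends to zero. For non-constant $f$, Theorem~\ref{thm:S}(b) gives the CLT. This proves Theorem~\ref{thm:main}(a). \qed

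\subsection{The case $-1\le k<0$}

Here we control the remainder on average over $q$. We claim that
\begin{equation}\label{sumt}
\sum_{q\in\cQ_N}t_N(q)\lesssim N .
\end{equation}
By \eqref{Phi}, $T_q=-q^2\int_0^N\tau(x)e^{iqx}dx$, where $\tau=\sum_n\tau_n$ is $N$-periodic and does not depend on $q$, and
\begin{align*}
|\tau_n(x)|\le{}&\sum_{j\in\Z}|U_n(\Delta_{j,n})|\,\ind_{x_j\le x\le x_{j+n}}\\
&+c_n\sum_{j\in\Z}|\Delta_{j,n}|\big(\ind_{|x-x_j|\le|\Delta_{j,n}|}+\ind_{|x-x_{j+n}|\le|\Delta_{j,n}|}\big).
\end{align*}
We bound the mean square $N^{-1}\E\int_0^N(\cdot)^2dx$ of each of these three sums.

The first sum has at most $n$ nonzero terms at almost every $x$. By \eqref{U}, its mean square is at most
\[
n\,\E[yU_n^2]\lesssim c_n^2\,\E[\Delta^4\vartheta^{1+2k}]\lesssim c_n^2 .
\]
The last step uses H\"older's inequality, Lemma~\ref{lem:disp} and $1+2k<1$. The mean square of the second sum is at most
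\[
2c_n^2\sum_{i\in\Z}\E\Big[\Delta_{0,n}^2|\Delta_{i,n}|\,\ind_{|x_i-x_0|\le|\Delta_{0,n}|+|\Delta_{i,n}|}\Big]\lesssim c_n^2 .
\]
Indeed, the indicator forces $|i|$ to be at most a sum of three displacements in absolute value, and all their moments are bounded. The third sum is treated in the same way. Since $\sum c_n\lesssim1$, we get $\E\int_0^N\tau^2\lesssim N$. Parseval's identity gives \eqref{sumt}.

For $m\le N/2$ and $q=2\pi m/N$, equations \eqref{Sid} and \eqref{lambda} give
\[
R_N(m)=\frac{\beta q^{1+k}}{\Lambda(q)}+O\big(q^{1-k}(1+t_N(q))\big).
\]
At fixed $m$ the error is $O(N^k)$ by \eqref{sumt}, so $R_N(m)\to1$. Since $k<0$, we also have
\[
\sum_{m\le N/2}\frac{q^{1-k}t_N(q)}m=\frac{2\pi}N\sum_{m\le N/2}q^{-k}t_N(q)\lesssim1 .
\]

For the higher modes let $\chi(x)=(1-|x|)_+$. Its Fourier transform $\hat\chi$ is nonnegative and is bounded below on $[-1,1]$. For $Q\ge1$, Poisson summation and Lemma~\ref{lem:disp}(i) give
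\[
\sum_{q\in\cQ_N}\hat\chi(q/Q)S_N(q)\le NQ\sum_{i\in\Z}\E\,\chi\big(Q(x_i-x_0)\big)\lesssim NQ .
\]
Summing over dyadic ranges of $q$, we obtain
\[
\sum_{m>N/2}\frac{R_N(m)}m=\frac{2\pi\beta}N\sum_{q>\pi}q^{k-2}S_N(q)\lesssim1 .
\]
Altogether $R_N(m)\le C+e_N(m)$, where $e_N\ge0$ and $\sum_me_N(m)/m\le C$. Therefore, uniformly in $N$,
\begin{equation}\label{tail}
\sum_{m>M}a_mR_N(m)\lesssim\sum_{m>M}a_m+\sup_{m>M}ma_m .
\end{equation}

\medskip\noindent{\bf Sufficiency.} If $\sum a_m<\infty$ and $ma_m\to0$, then \eqref{tail} proves the convergence of the variance. It also reduces the CLT to trigonometric polynomials $f$ with $\hat f(0)=0$. For such $f$, apply \eqref{step} with $\varphi^+(x)=N^{-k/2}f(x/N)$ and $\varphi^-=0$. We have $s^2[\varphi^+]\to\sigma^2(f)$ by \eqref{lambda}, and $\epsilon_1^2=O(N^k)$ by \eqref{e1} and \eqref{sumt}. The function $N\psi\,(\varphi^+)'$ is a trigonometric polynomial in $x/N$ with bounded degree and coefficients, so $\epsilon_2^2=O(N^{k-2})$. The CLT follows.

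\medskip\noindent{\bf Necessity.} By Lemma~\ref{lem:disp}(i) we can choose $\beta_0(k)$ so that $2\pi^2\E\Delta_{0,n}^2\le1/2$ for all $n$, all $N$ and all $\beta\ge\beta_0(k)$. The gas then has a Bragg peak:
\[
S_N(2\pi)=\sum_{n=0}^{N-1}\E\cos(2\pi\Delta_{0,n})\ge\frac N2 .
\]
Thus $R_N(N)\ge cN$ for some $c>0$. Applying Fatou's lemma to the terms $m<N$ of \eqref{varR}, we get
\[
N^{-k}\Var\cL_N(f)\ge\sigma^2(f)-o(1)+cNa_N .
\]
Convergence to $\sigma^2(f)<\infty$ forces $Na_N\to0$. This proves Theorem~\ref{thm:main}(b). \qed

\subsection{The pinned crystal}

It remains to prove Theorem~\ref{thm:pin}. With the labelling of Section~\ref{sec:id}, the variable $z=N^{-1}\sum_{j=1}^Nx_j$ is uniform modulo $N$ and independent of the gaps. We can write
\[
x_j=z+j-\frac{N+1}2+w_j,\qquad w_j=-\frac1N\sum_{n=0}^{N-1}\Delta_{j,n},
\]
where the $w_j$ are identically distributed functions of the gaps. Hence $\E[\rho_q\mid z]$ vanishes unless $q\in2\pi\Z$, and it depends only on $z$ modulo $1$. Each $\rho_q-\E[\rho_q\mid z]$ is $e^{iqz}$ times a function of the gaps, so these variables are orthogonal. Thus
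\begin{equation}\label{pin}
\E\Var(\cL_N(f)\mid z)=2\sum_{m\ge1}|\hat f(m)|^2\,\E\Var(\rho_{2\pi m/N}\mid z).
\end{equation}
By \eqref{gap} and \eqref{BL} at fixed $z$, each conditional variance is at most $CN^{2+k}q^2\lesssim N^km^2$. For $m<N$ its mean is $NS_N(q)$. Dominated convergence proves the first assertion.

For the second, let $q=2\pi/N$ and apply \eqref{loop} with $\psi=e^{-iqx}$ and $F=\rho_{2\pi+q}e^{-2\pi iz}$. This gives
\[
\E\Big[F\Big(\Xi_{-q}+\frac{2\pi i}N\rho_{-q}\Big)\Big]=i(2\pi+q)\,\E\big[\rho_{2\pi}e^{-2\pi iz}\big].
\]
For $\beta\ge\beta_0(k)$ the right side has modulus at least $2\pi N\,\E\cos(2\pi w_0)\ge\pi N$. The factor multiplying $F$ has $L^2$ norm $O(N^{-k/2})$, by \eqref{Xi} and $|\rho_{-q}|\le N$. Hence $\E|\rho_{2\pi+q}|^2\ge cN^{2+k}$. This mode is unaffected by the conditioning, so \eqref{pin} gives
\[
N^{-k}\,\E\Var(\cL_N(f)\mid z)\ge cN^2|\hat f(N+1)|^2 .
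\]
When $k>-1$ and $s<1$, choose $\gamma$ with $\max\big(s,\frac{1-k}2\big)<\gamma<1$ and take $f(\theta)=\sum_{l\ge1}2^{-\gamma l}\cos(2\pi2^l\theta)$. Then $f\in H^s$ and $\sigma^2(f)<\infty$, while the right side diverges along $N=2^l-1$. \qed

\section{Conclusion}\label{sec:end}

For the Riesz gas on a ring with $0<k<1$, at every fixed temperature, the inverse structure factor equals $\beta|q|^{k-1}$ up to a bounded error. As a result, the variance formula and the CLT hold exactly when the series $\sum a_m$ converges. For $-1\le k<0$ the further condition $ma_m\to0$ is sufficient at every temperature. At low temperature it is also necessary, because the Fourier mode $m=N$ of the test function resonates with the crystal.

Three questions are not settled here. The necessity in Theorem~\ref{thm:main}(b) would extend to every $\beta$ if one knew that the first Bragg peak never vanishes. In the range $-2<k<-1$ the convexity on which our estimates rest is lost. Finally, we used invariance under shifts of the labels, which a harmonic trap destroys. We expect the criterion of Theorem~\ref{thm:main}(a) to persist in the bulk of a trapped gas at fixed microscopic coupling, and trapped crystals to behave as in Theorem~\ref{thm:pin}, but we have not proved either statement.

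\end{document}
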